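\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bm}[1]{{\boldsymbol{#1}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Closed-Form Agreement Values of Geometric Mean Consensus on Normalized Bidirectional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A consensus network is an analog computer whose output is the agreement value. For linear protocols this output is a weighted average. For the polynomial protocol of Mangesius, Xue and Hirche, in which each agent relaxes towards the geometric mean of its neighbors, it has been unknown. We determine when it has a closed form, in the wide sense of a differentially algebraic function. The networks are connected, normalized, free of self-loops and bidirectional, with weights that may depend on the direction. We prove that a closed form exists if and only if the weights are generated, by an explicit rule, from a tree with rational edge weights. The agreement value is then given by an abelian integral. Among unweighted or balanced bidirectional networks only the uniform complete graph qualifies, and on it three agents compute an elliptic integral. The impossibility part rests on a three-node test that also holds in directed networks. Finally, we show that the conjectured lower bound by the arithmetic-geometric mean fails on every uniform complete graph with at least five nodes.
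\end{abstract}

\section{Introduction}

Consensus theory asks whether the agents of a network agree, and on what. The first question is well understood for large classes of non-linear protocols \cite{Moreau}. Answers to the second usually come from a conserved quantity that is built into the protocol. Linear protocols conserve a weighted sum of the states \cite{OSM}, and the non-linear designs of \cite{Bauso,Cortes} conserve a sum of transformed states, which yields power means and their relatives. When the local rule is given instead of designed, convergence theory says little about the function that the network computes.

The geometric mean offers a basic test case. Mangesius, Xue and Hirche \cite{MXH} introduced three protocols driven by it and identified the agreement value for two of them. The remaining one, the polynomial protocol, resembles mass action kinetics. For normalized weights it reads
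\begin{equation}\label{eq:prot}
\dot x_i=g_i(\bm x)-x_i,\qquad g_i(\bm x):=\prod_{j\neq i}x_j^{w_{ij}} .
\end{equation}
Its agreement value $M(\bm x)$, as a function of the initial state, was left open. From simulations on balanced networks, the authors of \cite{MXH} conjectured that
\begin{equation}\label{eq:conj}
\mathsf{agm}\big(\mathsf{am}(\bm x),\mathsf{gm}(\bm x)\big)\le M(\bm x)\le\mathsf{am}(\bm x),
\end{equation}
where $\mathsf{am}$, $\mathsf{gm}$ and $\mathsf{agm}$ are the arithmetic, geometric and arithmetic-geometric means. The last of these is expressed by a complete elliptic integral \cite{Borwein}. This raises the question whether $M$ itself can be written with classical special functions.

Two lines of earlier work come close. The first proves that solutions of iterative equations satisfy no algebraic differential equation \cite{BB,DFM}. It concerns discrete iteration in one variable. The second studies Lotka--Volterra systems, to which \eqref{eq:prot} reduces in the variables $g_i/x_i$. Moulin Ollagnier \cite{MO} classified the three-species homogeneous systems with a Liouvillian first integral of degree zero. In any dimension, superintegrable families attached to trees were found in \cite{Quispel,vdKamp}, and the solvable networks below correspond to members of these families. These results concern the existence of first integrals, which does not decide our question: we shall meet networks that are integrable by quadratures and whose agreement value is not differentially algebraic.

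In this work, closed form means differentially algebraic, and all networks are strongly connected, normalized and free of self-loops. (i) We express $M$ by a single integral for the networks generated by a weighted tree. (ii) We give a test on three nodes that excludes a closed form, whatever the rest of the network is. (iii) Our main result, Theorem~\ref{thm:main}, states that a bidirectional network has a closed-form agreement value exactly when it is generated by a tree with rational weights. Thus no unweighted undirected graph other than the complete graph has one. (iv) We prove the upper bound in \eqref{eq:conj} for balanced networks and refute the lower bound.

The proof of (ii) follows trajectories in complex time. This approach to non-integrability goes back to Ziglin \cite{Ziglin}, see \cite{Casale} for a Galois-theoretic form. High iterates of commutators of near-identity maps are a known tool in holomorphic dynamics \cite{Nakai}. What we add is that extreme initial states slow down chosen agents, while the derivatives of $\ln M$ in logarithmic coordinates stay bounded. This isolates three agents inside a network of any size.

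Section~\ref{sec:prelim} collects the definitions and the regularity of $M$. Section~\ref{sec:trees} solves the tree-generated networks, and Section~\ref{sec:class} proves the test and the classification. Section~\ref{sec:agm} treats the conjecture \eqref{eq:conj}.

\section{Preliminaries}\label{sec:prelim}
This section fixes the notion of closed form and the class of networks.

\subsection{Closed-form functions}
An analytic function on a connected open subset of $\mathbb R^n$ is \emph{differentially algebraic} if it generates, together with all its partial derivatives, a field of finite transcendence degree over $\mathbb C$. Equivalently, it satisfies a non-trivial polynomial ordinary differential equation in each variable. Otherwise it is \emph{hypertranscendental}.

The class arises in Shannon's theory of the analog computer \cite{Shannon}, see \cite{Rubel} for a survey. It contains the algebraic and elementary functions, elliptic integrals and functions, $\mathsf{agm}$, and hypergeometric functions with fixed parameters. It is closed under arithmetic operations, composition and local inversion. Hence no finite formula built from these ingredients represents a hypertranscendental function. The class is not closed under arbitrary integrals with parameters, as the Gamma function shows.

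We need two classical integrals \cite[\S 5.12]{DLMF}. The \emph{Pochhammer loop} about the two ends of an arc is the commutator of the simple loops about these ends. It has winding number zero about both. Suppose an integrand has power singularities with exponents $\alpha-1$ and $\beta-1$ at the ends, where $\alpha,\beta>0$. Then its loop integral is its integral over the arc times a constant of modulus $4|\sin\pi\alpha\,\sin\pi\beta|$. In particular, for the Pochhammer loop $\gamma_0$ about $0$ and $-1$, based on the positive axis,
\begin{equation}\label{eq:poch}
\mathcal B(\alpha,\beta):=\oint_{\gamma_0}s^{\alpha-1}(1+s)^{\beta-1}\dd s\neq0\qquad\text{if }\alpha,\beta\notin\mathbb Z .
\end{equation}
Conjugating $\gamma_0$ by a turn about $0$ or about $-1$ multiplies this integral by $e^{2\pi\ii\alpha}$ or $e^{2\pi\ii\beta}$, respectively. The second integral is Cauchy's: for $\kappa<1$,
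\begin{equation}\label{eq:cauchy}
H(\lambda):=\int_{-\pi}^{\pi}(1+e^{\ii\varphi})^{-\kappa}e^{\ii\lambda\varphi}\dd\varphi=\frac{2\pi\,\Gamma(1-\kappa)}{\Gamma(1-\lambda)\,\Gamma(1-\kappa+\lambda)} .
\end{equation}

\subsection{Graphs, the polynomial protocol \& its agreement value}
A \emph{network} on the nodes $N=\{1,\dots,n\}$, $n\ge2$, is an irreducible non-negative matrix $\mathbf W=(w_{ij})$ with $w_{ii}=0$ and $\sum_jw_{ij}=1$. It is \emph{bidirectional} if $w_{ij}>0$ implies $w_{ji}>0$, and \emph{balanced} if its columns also sum to one. A connected undirected graph with degrees $d_i$ defines the \emph{unweighted} network with $w_{ij}=1/d_i$ for adjacent $i,j$.

Let $\mathbf L=\mathbf I-\mathbf W$, and let $\bm\nu$ be the positive vector with $\bm\nu^\top\mathbf L=\bm 0$ and $\sum_i\nu_i=1$. In the coordinates $\bm u=\ln\bm x$, protocol \eqref{eq:prot} becomes
\begin{equation}\label{eq:log}
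\dot u_i=y_i(\bm u)-1,\qquad y_i(\bm u):=\exp(-[\mathbf L\bm u]_i).
\end{equation}

\begin{proposition}[Regularity]\label{prop:reg}
On every network, the solution of \eqref{eq:prot} starting at $\bm x\in\mathbb R^n_{>0}$ converges to $M(\bm x)\bm 1$ with $M(\bm x)>0$. The function $\theta(\bm u):=\ln M(e^{\bm u})$ extends holomorphically to the tube $\max_i|\mathrm{Im}\,u_i|<\pi/4$, where
\begin{equation}\label{eq:pde}
|\mathrm{Im}\,\theta|\le\frac\pi4\qquad\text{and}\qquad\sum_iy_i\,\partial_i\theta=1 .
\end{equation}
\end{proposition}

\begin{proof}
For real states we argue as in \cite{MXH}. Equation \eqref{eq:log} has the form $\dot u_i=c_i(t)\sum_jw_{ij}(u_j-u_i)$ with $c_i=(y_i-1)/\ln y_i>0$. So the states stay in their initial range, and the $c_i$ stay between two positive constants. Such a linear time-varying system on a strongly connected graph converges to consensus \cite{Moreau}.

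For a state in the tube, $\bm\phi=\mathrm{Im}\,\bm u$ obeys $\dot\phi_i=|y_i|\sin(-[\mathbf L\bm\phi]_i)$. This has the same form with positive $c_i$, so $\max_i|\phi_i|$ does not increase. Hence $\mathrm{Re}\,y_i>0$ and $\mathrm{Re}\,\dot u_i>-1$. Moreover $\max_i\mathrm{Re}\,u_i$ does not increase, because $|y_i|\le1$ at a maximizing index. The solution therefore exists for all $t\ge0$.

The holomorphic functions $\bm u(0)\mapsto u_1(t)$ have imaginary parts bounded by $\pi/4$ and converge on $\mathbb R^n$ as $t\to\infty$. By Montel's theorem and the identity theorem they converge on the tube. The limit $\theta$ is constant along \eqref{eq:log} and satisfies $\theta(\bm u+c\bm1)=\theta(\bm u)+c$. These two facts give the equation in \eqref{eq:pde}.
\end{proof}

By the chain rule, $M$ is differentially algebraic if and only if $\theta$ is.

\section{Tree-generated networks}\label{sec:trees}
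This section introduces the solvable networks and computes their agreement value.

Let $\mathsf T$ be a tree on $N$ with edge weights $\omega_e>0$ that sum to one. The network \emph{generated by} $\mathsf T$ is defined for $i\ne j$ by
\begin{equation}\label{eq:tree}
w_{ij}:=\omega_e,\qquad e\text{ the first edge on the path in }\mathsf T\text{ from }j\text{ to }i .
\end{equation}
For fixed $i$ every edge occurs once, so the rows sum to one. The tree only prescribes the weights: every agent listens to all the others.

Choose a root $r$. Given the initial state $\bm x$, define functions of $s\ge x_r$ by $\xi_r(s)=s$ and, for a child $j$ of $i$ along the edge $e$,
\begin{equation}\label{eq:xi}
\xi_j(s)^{1+\omega_e}=\xi_i(s)^{1+\omega_e}+x_j^{1+\omega_e}-x_i^{1+\omega_e}.
\end{equation}

\begin{theorem}[Agreement value by quadrature]\label{thm:tree}
On a network generated by a tree,
\begin{equation}\label{eq:quad}
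\ln M(\bm x)=\ln x_r+\int_{x_r}^\infty\Big(\frac1s-\frac1{g_r(\bm\xi(s))}\Big)\dd s .
\end{equation}
If all $\omega_e$ are rational, this is an abelian integral and $M$ is differentially algebraic.
\end{theorem}

\begin{proof}
The vector $\bm\xi=e^t\bm x(t)$ solves $\dot\xi_i=g_i(\bm\xi)$. For an edge $e=\{i,j\}$ we have $w_{ij}=w_{ji}=\omega_e$, and $w_{ik}=w_{jk}$ for $k\neq i,j$. Thus $\xi_i^{\omega_e}\dot\xi_i=\xi_j^{\omega_e}\dot\xi_j$, which integrates to \eqref{eq:xi} with $s=\xi_r$. Since $\dd t=\dd s/g_r$, $s\to\infty$, and $\ln s-t\to\ln M$, we obtain \eqref{eq:quad}.

Let the weights be rational. After rescaling $s$ by $x_r$, the integral becomes $\int_1^\infty f(s,\bm x)\dd s$ with $f$ algebraic. We have $f=O(s^{-2})$, locally uniformly for complex $\bm x$ near the positive orthant, so we may differentiate under the integral sign. All the forms $\partial_{\bm x}^{\alpha}f\,\dd s$ are regular on one smooth affine curve over $\mathbb C(\bm x)$, obtained from the curve of $f$ by deleting the fibers over $s=\infty$, the poles and the branch points. The first de Rham cohomology of this curve has finite dimension. So, modulo forms $\dd G$ with $G$ algebraic, all these forms are $\mathbb C(\bm x)$-linear combinations of finitely many of them. The boundary values of $G$ at $1$ and $\infty$ are Puiseux coefficients, hence algebraic in $\bm x$. All derivatives of the integral are therefore algebraic over a field generated by $\bm x$ and finitely many of them.
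\end{proof}

\begin{example}[Complete graph]
With $\omega_e=1/(n-1)$, every tree generates the uniform complete graph. Put $z_j=x_j^{n/(n-1)}$. By \eqref{eq:xi} all $\xi_j^{n/(n-1)}$ grow by the same amount. With this amount as the integration variable, \eqref{eq:quad} becomes
\begin{equation}\label{eq:complete}
\ln M(\bm x)=\frac{n-1}{n}\int_0^\infty\Big(\frac1{1+s}-\prod_{j=1}^n(z_j+s)^{-1/n}\Big)\dd s .
\end{equation}
Thus $M^{n/(n-1)}$ is one of Carlson's hypergeometric means \cite{Carlson} of $\bm z$. For $n=2$ we recover $M=\mathsf{am}$. For $n=3$ and distinct states, the curve $v^3=\prod_j(z_j+s)$ has genus one, and \eqref{eq:complete} is an incomplete elliptic integral.
\end{example}

\begin{example}[Non-uniform weights]
The path $1-2-3-4$ with edge weights $\alpha,\beta,\gamma$ generates
\[
\mathbf W=\begin{pmatrix}0&\alpha&\beta&\gamma\\ \alpha&0&\beta&\gamma\\ \alpha&\beta&0&\gamma\\ \alpha&\beta&\gamma&0\end{pmatrix}.
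\]
\end{example}

\begin{remark}
By \eqref{eq:log}, $\dot y_i=-y_i[\mathbf L\bm y]_i$. For the weights \eqref{eq:tree} this is a Lotka--Volterra tree-system in the sense of \cite{Quispel,vdKamp}. The invariants \eqref{eq:xi} correspond to the linear Darboux polynomials found there.
\end{remark}

\section{Classification of closed-form agreement values}\label{sec:class}
We now prove the converse of Theorem~\ref{thm:tree} for bidirectional networks. We first derive a necessary condition for a closed form, then evaluate it on three nodes, and finally assemble the local information.

\subsection{Slow agents and returns in complex time}
Choose integers $k_1,\dots,k_n\ge0$ and put $\sigma:=\sum_i\nu_ik_i$. The range of $\mathbf L$ is the orthogonal complement of $\bm\nu$, so some $\bm u^0\in\mathbb R^n$ satisfies $-\mathbf L\bm u^0=\bm k-\sigma\bm1$. For $\varepsilon>0$ let $\theta_\varepsilon(\bm v):=\theta(\bm v+\bm u^0\ln\varepsilon)$. Then \eqref{eq:pde} becomes
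\begin{equation}\label{eq:speed}
\sum_i\varepsilon^{k_i}y_i(\bm v)\,\partial_i\theta_\varepsilon(\bm v)=\varepsilon^\sigma .
\end{equation}
In other words, $\theta_\varepsilon$ grows at the constant rate $\varepsilon^\sigma$ along the system
\begin{equation}\label{eq:slow}
\dot v_i=\varepsilon^{k_i}y_i(\bm v),
\end{equation}
in which the agents with $k_i>0$ are slow. This system is holomorphic in $(\bm v,\varepsilon)\in\mathbb C^{n+1}$, and we run it in complex time.

Fix $\bm v_*\in\mathbb R^n$. A \emph{return} is a pair $(\Phi,T)$ of holomorphic germs in $(\bm v,\varepsilon)$ at $(\bm v_*,0)$ with two properties. First, $\Phi(\bm v,0)=\bm v$. Second, the solution of \eqref{eq:slow} starting at $\bm v$ ends at $\Phi(\bm v,\varepsilon)$ when it is continued along a time path from $0$ to $T(\bm v,\varepsilon)$ that depends continuously on $(\bm v,\varepsilon)$. Returns can be concatenated and reversed, so the maps $(\bm v,t)\mapsto(\Phi,t+T)$ form a group.

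\begin{proposition}[Finitely many return times]\label{prop:crit}
Suppose $\theta$ and its derivatives generate a field of transcendence degree $d<\infty$. Let $(\Phi_j,T_j)$, $j=1,\dots,J$, be returns for one choice of $\bm k$ and $\bm v_*$. Let $m_j=m_j(\varepsilon)$ be positive integers such that, as $\varepsilon\downarrow0$,
\begin{equation}\label{eq:hyp}
m_j\,(\Phi_j-\id)\to0\qquad\text{and}\qquad m_j\,\varepsilon^\sigma T_j\to f_j
\end{equation}
uniformly on a complex ball around $\bm v_*$. Then $f_1,\dots,f_J$ span a space of dimension at most $d+1$.
\end{proposition}

\begin{proof}
Let $D^rf$ be the vector of partial derivatives of $f$ of orders $1,\dots,r$. Choose $r$ so large that, in the span of the $f_j$, only constants satisfy $D^rf(\bm v_*)=0$. Let $\mathcal V$ be the Zariski closure of $D^r\theta(\mathbb R^n)$, so that $\dim\mathcal V\le d$. Polynomial relations between derivatives survive translation and analytic continuation. Hence $D^r$ of every analytic continuation of $\theta_\varepsilon$ takes values in $\mathcal V$.

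Fix integers $l_1,\dots,l_J\ge0$ and perform the $j$-th return $l_jm_j$ times, for $j=1,\dots,J$. By \eqref{eq:hyp} the accumulated displacement tends to zero, so this is possible from a smaller ball when $\varepsilon$ is small. On that ball the end point $\Psi_\varepsilon$ and the total time $S_\varepsilon$ satisfy, uniformly,
\[
\Psi_\varepsilon\to\id,\qquad\varepsilon^\sigma S_\varepsilon\to\sum_jl_jf_j .
\]

We claim that $\theta_\varepsilon\circ\Psi_\varepsilon-\varepsilon^\sigma S_\varepsilon$ is an analytic continuation of $\theta_\varepsilon$. Consider the trajectory from $\bm v_*$ to $\Psi_\varepsilon(\bm v_*)$. Near each of its points, compose $\theta_\varepsilon$ with the flow along the remaining time path, and subtract $\varepsilon^\sigma$ times the remaining time. By \eqref{eq:speed}, a small change of the remaining time does not alter this germ. So the germs at nearby points agree. At the end of the trajectory the germ is $\theta_\varepsilon$, and at its start it is the claimed function.

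The functions $\theta_\varepsilon-\theta_\varepsilon(\bm v_*)$ vanish at $\bm v_*$ and have uniformly bounded imaginary parts by \eqref{eq:pde}. Along a sequence $\varepsilon\downarrow0$, which does not depend on the $l_j$, they converge near $\bm v_*$ to a holomorphic function $\Theta$. As $\mathcal V$ is closed,
\[
D^r\Theta(\bm v_*)-\sum_jl_j\,D^rf_j(\bm v_*)\in\mathcal V .
\]
This holds for all non-negative integers $l_j$, hence by Zariski density for all complex $l_j$. So the vectors $D^rf_j(\bm v_*)$ span a space of dimension at most $d$.
\end{proof}

\subsection{A three-node test}
The following test does not require the network to be bidirectional.

\begin{theorem}[Three-node test]\label{thm:local}
The agreement value of a network is hypertranscendental if three of its nodes, labeled $1,2,3$, satisfy one of the following conditions.
\begin{enumerate}
\item[(a)] $w_{12}$, $w_{21}$, $w_{13}+w_{23}$ and $w_{31}+w_{32}$ are positive, $w_{31}\neq w_{21}$, and $w_{32}\neq w_{12}$.
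\item[(b)] $w_{13}=w_{23}>0$, $w_{12}=w_{21}=0$, and $w_{31},w_{32}>0$.
\item[(c)] $w_{13}=w_{23}>0$, $w_{12}=w_{32}>0$, and $(1+w_{31})/(1+w_{21})$ is irrational.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we exhibit arbitrarily many linearly independent limits $f_j$ as in Proposition~\ref{prop:crit}.

\emph{Coordinates.} Take $k_1=k_2=0$, $k_3=k\in\{0,1\}$, and $k_j=k+1$ for $j\ge4$. Then $0\le\sigma<k+1$. Write $\bm x=e^{\bm v}$, with all powers defined through $\bm v$, so that \eqref{eq:slow} reads $\dot x_i=\varepsilon^{k_i}g_i(\bm x)$. Put
\[
a=\frac1{1+w_{21}},\quad b=\frac1{1+w_{12}},\quad p=\frac{1+w_{31}}{1+w_{21}},\quad q=\frac{1+w_{32}}{1+w_{12}},
\]
\[
U=a\,x_1^{1/a}\prod_{j\ge3}x_j^{-w_{1j}},\qquad V=b\,x_2^{1/b}\prod_{j\ge3}x_j^{-w_{2j}},\qquad\Delta=V-U,\qquad s=\frac U\Delta .
\]
The coordinates $(\ln U,\ln V,v_3,\dots,v_n)$ are affine in $\bm v$. Choose $\bm v_*$ with $\Delta>0$.

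Introduce the time $\tau$ by $\dd\tau=x_1^{w_{21}}x_2^{w_{12}}\dd t$. Up to terms $O(\varepsilon^{k+1})$, the states $x_4,\dots,x_n$ are constant and
\begin{equation}\label{eq:UV}
\frac{\dd U}{\dd\tau}=1-\varepsilon^kw_{13}U\eta,\qquad
\frac{\dd V}{\dd\tau}=1-\varepsilon^kw_{23}V\eta,\qquad
\frac{\dd v_3}{\dd\tau}=\varepsilon^k\eta .
\end{equation}
Here
\begin{equation}\label{eq:eta}
\eta=c\,U^{p-1}V^{q-1}x_3^{-\mu},\qquad\frac{\dd t}{\dd\tau}=c_0\,U^{a-1}V^{b-1}x_3^{-\mu_0},
\end{equation}
where $c$ and $c_0$ are non-zero monomials in $x_4,\dots,x_n$, and
\[
\mu=1-w_{13}(p-1)-w_{23}(q-1),\qquad\mu_0=w_{13}(1-a)+w_{23}(1-b).
\]

\emph{Case (a).} Let $k=1$. The hypotheses give $a,b\in[\frac12,1)$, $p,q\in(0,2)\setminus\{1\}$ and $\mu_0>0$. At $\varepsilon=0$, both $U$ and $V$ grow with unit speed in $\tau$ and the other coordinates are constant. So every closed $\tau$-loop $\gamma$ along which $s$ has winding number zero about $0$ and $-1$ defines a return. Put
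\[
I_\gamma=\oint_\gamma s^{p-1}(1+s)^{q-1}\dd s,\qquad J_\gamma=\oint_\gamma s^{a-1}(1+s)^{b-1}\dd s,
\]
\[
z=c\,\Delta^{p+q-1}x_3^{-\mu},\qquad f=c_0\,\Delta^{a+b-1}x_3^{-\mu_0}.
\]
Then $T=J_\gamma f+O(\varepsilon)$, and along the unperturbed loop $\oint\eta\,\dd\tau=I_\gamma z$. The form $(qU+pV)\eta\,\dd\tau$ is a constant multiple of $\dd(U^pV^q)$, so its integral vanishes. Together with $V-U=\Delta$ this gives
\[
\oint U\eta\,\dd\tau=-\frac{p\Delta}{p+q}I_\gamma z,\qquad\oint V\eta\,\dd\tau=\frac{q\Delta}{p+q}I_\gamma z .
\]
By \eqref{eq:UV}, $\Phi=\id+\varepsilon I_\gamma Z+O(\varepsilon^2)$ in the coordinates $(U,V,v_3,\dots,v_n)$, where the vector field
\[
Z=z\Big(\partial_{v_3}+\frac{\Delta}{p+q}\big(w_{13}\,p\,\partial_U-w_{23}\,q\,\partial_V\big)\Big)
\]
does not depend on $\gamma$. With $\lambda=(w_{13}p+w_{23}q)/(p+q)$ we have $Z\Delta=-\lambda z\Delta$. Therefore $Zf=-\alpha zf$ and $Zz=-\beta z^2$, where
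\[
\alpha=\mu_0+\lambda(a+b-1)>0,\qquad\beta=\mu+\lambda(p+q-1)=1+w_{13}+w_{23}-\lambda>0 .
\]
In particular $z$ is not constant, and the functions
\begin{equation}\label{eq:Zf}
Z^lf=(-1)^l\,\alpha(\alpha+\beta)\cdots\big(\alpha+(l-1)\beta\big)\,z^lf,\qquad l\ge1,
\end{equation}
are linearly independent.

To reach these functions we use commutators. In the variables $\bm v$ and $\tilde t=\varepsilon t$, the return along $\gamma$ is the map
\[
G_\gamma=\id+\varepsilon\,(I_\gamma Z+J_\gamma f\,\partial_{\tilde t})+O(\varepsilon^2).
\]
Take $\gamma=\gamma_0$, so that $I_\gamma J_\gamma\neq0$ by \eqref{eq:poch}. At least one of $p-a=aw_{31}$ and $q-b=bw_{32}$ lies in $(0,1)$. Conjugating $\gamma$ by a turn about $0$ or $-1$, accordingly, gives a loop $\gamma'$ with $I_\gamma J_{\gamma'}-I_{\gamma'}J_\gamma\neq0$.

The group commutator of two maps $\id+\varepsilon Y+O(\varepsilon^2)$ and $\id+\varepsilon^lY'+O(\varepsilon^{l+1})$ is $\id\pm\varepsilon^{l+1}[Y,Y']+O(\varepsilon^{l+2})$. By induction, the commutators $G_1=[G_\gamma,G_{\gamma'}]$ and $G_{l+1}=[G_\gamma,G_l]$ thus have the form
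\[
G_l=\id+\varepsilon^{l+1}e_l\,(Z^lf)\,\partial_{\tilde t}+O(\varepsilon^{l+2}),\qquad
e_l=\pm I_\gamma^{\,l-1}(I_\gamma J_{\gamma'}-I_{\gamma'}J_\gamma)\ne0 .
\]
They are returns with $\Phi_l=\id+O(\varepsilon^{l+2})$ and $T_l=\varepsilon^le_lZ^lf+O(\varepsilon^{l+1})$. Since $\sigma<2$, condition \eqref{eq:hyp} holds with $m_l=\lceil\varepsilon^{-\sigma-l}\rceil$ and $f_l=e_lZ^lf$. By \eqref{eq:Zf} this settles (a).

\emph{Common part of cases (b) and (c).} Let $k=0$, $h=w_{13}=w_{23}$ and $\kappa=h/(1+h)\in(0,\frac12]$. At $\varepsilon=0$, equations \eqref{eq:UV} show that $E=x_3^h\Delta$ is constant and that $\dd s/\dd\tau=1/\Delta$. Since $\mu+h(p+q-1)=1+h$ and $\mu_0+h(a+b-1)=h$, equations \eqref{eq:eta} yield
\begin{equation}\label{eq:CF}
x_3^{1+h}=c_1\big(C+F(s)\big),\qquad
\dd t=c_2\,\frac{s^{a-1}(1+s)^{b-1}}{(C+F(s))^{\kappa}}\,\dd s,
\end{equation}
where
\[
F(s)=\int_0^s r^{p-1}(1+r)^{q-1}\dd r .
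\]
The non-zero factors $c_1,c_2$ depend only on $E,x_4,\dots,x_n$, and $C$ is a constant of integration. The quantities $(s,C,E,x_4,\dots,x_n)$ are local coordinates. By raising $x_3$ at the base point we can make $C$ as large as we wish while the others stay fixed.

Call a closed $s$-loop \emph{admissible} if $\ln s$, $\ln(1+s)$, $F$ and $\ln(C+F)$ continue along it and come back to their initial values. This property persists when the initial state is perturbed. An admissible loop therefore closes all nearby trajectories at $\varepsilon=0$, after the time
\[
T=c_2\oint\frac{s^{a-1}(1+s)^{b-1}}{(C+F(s))^{\kappa}}\,\dd s .
\]
We call this integral, a function of $C$, a \emph{period}. Using the same time paths for $\varepsilon\neq0$ gives a return with $\Phi=\id+O(\varepsilon)$. Since $\sigma<1$, condition \eqref{eq:hyp} holds with $m=\lceil\varepsilon^{-\sigma}\rceil$ and limit $T$. It remains to find, for large $C$, as many linearly independent periods as we please.

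\emph{Case (b).} Here $a=b=1$, $p,q\in(1,2)$ and $\rho:=p+q-1\in(1,2]$. As $s\to\infty$ with bounded argument, $F(s)\sim s^\rho/\rho$. So $\zeta=F(s)$ has a holomorphic inverse $s=\psi(\zeta)\sim(\rho\zeta)^{1/\rho}$ for large $|\zeta|$ and $|\arg\zeta|<2\pi$, on the Riemann surface of the logarithm. Asymptotic relations in sectors may be differentiated, by Cauchy's estimates.

Let $|C|$ be large and $|\arg C|<\pi/4$. On that surface, the two ends of the arc $\zeta=Ce^{\ii\varphi}$, $|\varphi|\le\pi$, are distinct simple zeros of $C+\zeta$. Go from the base point to $s=\psi(C)$ along a path with $\mathrm{Re}(C+F)>0$, run through the Pochhammer loop about the ends of the arc, and go back. This loop is admissible. Its period is a non-zero constant times
\[
P(C)=C^{1-\kappa}\int_{-\pi}^\pi(1+e^{\ii\varphi})^{-\kappa}\,\psi'(Ce^{\ii\varphi})\,e^{\ii\varphi}\dd\varphi .
\]
A passage along $\gamma_0$ restores $\ln s$ and $\ln(1+s)$ and adds $I=\mathcal B(p,q)\neq0$ to $F$. This has the same effect as replacing $C$ by $C+I$. So we may run through $\gamma_0$ a given number $l$ of times, then through the loop belonging to $C+lI$, and then back. Hence any finite number of the translates $P(C+lI)$, $l\ge0$, are periods up to constant factors once $C$ is large.

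We claim that, for some constants $P_\infty$ and $A\neq0$,
\begin{equation}\label{eq:P}
P(C)=P_\infty+A\,C^\chi(1+o(1)),\qquad\chi\in(0,1)\cup\{-1\}.
\end{equation}
By \eqref{eq:cauchy}, a term $\zeta^{\lambda-1}$ of $\psi'$ contributes $H(\lambda)C^{\lambda-\kappa}$ to $P$. The leading term has $\lambda=1/\rho$, and $H(1/\rho)\neq0$. This proves \eqref{eq:P} with $\chi=1/\rho-\kappa$, unless $\rho=2$ and $\kappa=\frac12$. In that remaining case
\[
F(s)=\tfrac12(s+q-1)^2-\tfrac12(p-1)(q-1)\ln s+\mathrm{const}+O(1/s),
\]
and inversion gives
\[
\psi'(\zeta)=(2\zeta)^{-1/2}+(A_1\ln\zeta+A_2)\,\zeta^{-3/2}+O(\zeta^{-2}),\qquad A_1\neq0 .
\]
The first term contributes a constant. For $\kappa=\frac12$ the function $H$ has a simple zero at $-\frac12$. So, by differentiation in $\lambda$, the second term contributes $A_1H'(-\frac12)/C$. The remainder contributes $O(C^{-3/2})$, and \eqref{eq:P} holds with $\chi=-1$.

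By \eqref{eq:P}, for $l\ge1$ the $l$-th difference of $P$ with step $I$ is asymptotic to
\[
A\,I^l\,\chi(\chi-1)\cdots(\chi-l+1)\,C^{\chi-l}\qquad(C\to+\infty).
\]
None of these coefficients vanishes. So the translates of $P$ span a space of infinite dimension, which settles (b).

\emph{Case (c).} Here $q=1$, $b\in[\frac12,1)$, $p$ is irrational and $F=s^p/p$. For given $l$ and large $C$, the loop $\gamma_0$ conjugated by $l$ turns about $0$ is admissible. By the binomial series its period is
\[
P_l(C)=\sum_{j\ge0}\binom{-\kappa}{j}p^{-j}\,\mathcal B(a+jp,b)\;e^{2\pi\ii\,l(a+jp)}\,C^{-\kappa-j}.
\]
As $p$ is irrational, the numbers $e^{2\pi\ii(a+jp)}$ are distinct, and $\mathcal B(a+jp,b)$ vanishes for at most one $j$. A linear relation between the $P_l$ would give a non-zero polynomial with infinitely many roots. So the $P_l$ are linearly independent, which completes the proof.
\end{proof}

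\begin{remark}
In cases (b) and (c) the three-node system is integrable by quadratures, see \eqref{eq:CF}. The unweighted path on three nodes is the smallest example. These obstructions therefore cannot be found by proving the absence of first integrals.
\end{remark}

\subsection{From three nodes to the network}

\begin{theorem}[Classification]\label{thm:main}
Consider protocol \eqref{eq:prot} on a connected, normalized, bidirectional network without self-loops. Its agreement value is differentially algebraic if and only if the network is generated by a tree with rational edge weights. In that case it is given by \eqref{eq:quad}.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:tree}. Let $M$ be differentially algebraic.

We first show that $w_{ij}>0$ for all $i\neq j$. Otherwise there are two non-adjacent nodes, say $1$ and $2$, with a common neighbor $3$. If $w_{13}=w_{23}$, condition (b) of Theorem~\ref{thm:local} holds. If $w_{13}\ne w_{23}$, then condition (a) holds after exchanging the labels $2$ and $3$, because $w_{21}=0<w_{31}$. Both are excluded.

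Next we construct the tree. For $i\neq k$ let
\[
S(i,k)=\{j\neq i,k:\ w_{ij}\neq w_{kj}\},
\]
and say that the nodes in this set \emph{separate} $i$ and $k$. By condition (a), among any three nodes at most one separates the other two.

Let $j\in S(i,k)$ and $l\in S(i,j)$. The triple $\{i,j,k\}$ shows that $l\neq k$. The triple $\{i,j,l\}$ gives $w_{lj}=w_{ij}\neq w_{kj}$, so $j$ separates $k$ and $l$. Then the triple $\{j,k,l\}$ gives $w_{kl}=w_{jl}\neq w_{il}$, so $l\in S(i,k)$. Hence $S(i,j)$ is contained in $S(i,k)\setminus\{j\}$, and by symmetry so is $S(j,k)$.

By induction on $|S(i,k)|$, the pairs that no node separates form a connected graph on $N$. Let $\mathsf T$ be a spanning tree of this graph. For an edge $e=\{i,j\}$ of $\mathsf T$, the rows $i$ and $j$ agree outside the columns $i,j$. Both rows sum to one, so $w_{ij}=w_{ji}=:\omega_e$. If $j,i_1,\dots,i_m=i$ is the path from $j$ to $i$ in $\mathsf T$, then
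\[
w_{ij}=w_{i_{m-1}j}=\dots=w_{i_1j}=\omega_{\{j,i_1\}} .
\]
This is \eqref{eq:tree}, and summing a row gives $\sum_e\omega_e=1$.

It remains to prove rationality. Label two adjacent edges $e=\{1,2\}$ and $e'=\{1,3\}$. Then $w_{21}=w_{12}=w_{32}=\omega_e$ and $w_{31}=w_{13}=w_{23}=\omega_{e'}$. By condition (c), the ratio $(1+\omega_{e'})/(1+\omega_e)$ is rational. As $\mathsf T$ is connected, all the numbers $1+\omega_e$ are rational multiples of each other. Their sum is $n$, so each is rational.
\end{proof}

\begin{corollary}\label{cor:complete}
Let a network be unweighted, or bidirectional and balanced. Its agreement value is differentially algebraic if and only if it is the uniform complete graph, where \eqref{eq:complete} holds.
\end{corollary}

\begin{proof}
A tree-generated network has $w_{ij}>0$ for all $i\neq j$, which settles the unweighted case. Its $j$-th column sum is $\sum_{e\ni j}n_e\omega_e$, where $n_e$ counts the nodes reached from $j$ through $e$, and $\sum_{e\ni j}n_e=n-1$. Suppose this column sum is one. If all edges at $j$ but one are known to have weight $1/(n-1)$, then so has the last. Induction from the leaves shows that all weights equal $1/(n-1)$.
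\end{proof}

For instance, the agreement value is hypertranscendental on all unweighted paths and stars with $n\ge3$, and on all unweighted rings with $n\ge4$.

\section{Comparison with the arithmetic-geometric mean}\label{sec:agm}
In this section the exact formula is applied to the conjecture \eqref{eq:conj}. Recall that $\mathsf{agm}(A,G)$ is the common limit of the iteration $(A,G)\mapsto(\frac12(A+G),\sqrt{AG})$, whose second components increase when $A\ge G$.

\begin{theorem}[Bounds on the agreement value]\label{thm:agm}
\begin{enumerate}
\item[(i)] On every balanced network, $\mathsf{gm}(\bm x)\le M(\bm x)\le\mathsf{am}(\bm x)$.
\item[(ii)] On the uniform complete graph with $n\ge5$, the lower bound in \eqref{eq:conj} fails at $\bm x=(1,4^{1-n},\dots,4^{1-n})$.
\item[(iii)] If a continuous function $B$ satisfies $B(\mathsf{am}(\bm x),\mathsf{gm}(\bm x))\le M(\bm x)$ on all uniform complete graphs, then $B(A,G)\le G$ for all $A>G>0$.
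\end{enumerate}
\end{theorem}

\begin{proof}
Since $g_i(\bm x)\le\sum_jw_{ij}x_j$, the sum of the states does not increase on a balanced network. Since $y_i-1\ge-[\mathbf L\bm u]_i$, the sum of their logarithms does not decrease. This proves (i).

Let $\bm x=(1,r^{n-1},\dots,r^{n-1})$ with $0<r<1$. The substitution $v^n=(r^n+s)/(1+s)$ in \eqref{eq:complete} gives
\[
\ln M(\bm x)=-(n-1)\int_r^1\Big(1-\frac{v^{n-1}}{1+v+\dots+v^{n-1}}\Big)\dd v .
\]
The denominator is at least $nv^{(n-1)/2}$, so
\begin{equation}\label{eq:upper}
\ln M(\bm x)\le-(n-1)(1-r)+\frac{2(n-1)}{n(n+1)} .
\end{equation}

For $r=\frac14$ and $n\ge5$, the right side is at most $-\frac34(n-1)+\frac4{15}$. Here $A=\mathsf{am}(\bm x)>1/n$ and $G=\mathsf{gm}(\bm x)=4^{-(n-1)^2/n}$. Two steps of the iteration show that $\mathsf{agm}(A,G)\ge2^{-1/2}A^{3/4}G^{1/4}$. Consequently
\[
\ln\frac{\mathsf{agm}(A,G)}{M(\bm x)}\ge\frac34(n-1-\ln n)-\frac{\ln2}2\Big(n-1+\frac1n\Big)-\frac4{15}.
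\]
This exceeds $0.07$ at $n=5$, and its derivative in $n$ is at least $\frac35-\frac12\ln2>0$ for $n\ge5$. This proves (ii).

For (iii), let $c=A/G-1$ and $\bm x=G\,(cn,1,\dots,1)$. As $n\to\infty$, $\mathsf{am}(\bm x)\to A$ and $\mathsf{gm}(\bm x)\to G$. By homogeneity and \eqref{eq:upper} with $r=(cn)^{-1/(n-1)}$,
\[
\ln\frac{M(\bm x)}G\le\ln(cn)-(n-1)(1-r)+\frac2n\longrightarrow0 .
\]
The continuity of $B$ gives the claim.
\end{proof}

The states in (ii) have one agent far above all the others. Random sampling from an interval, as in the simulations of \cite{MXH}, rarely produces such states.

\section{Conclusion}
On normalized bidirectional networks without self-loops, the polynomial protocol has a differentially algebraic agreement value exactly when the weights come from a tree with rational edge weights. The suspected link to elliptic integrals is exact for three agents on the uniform complete graph, although the conjectured lower bound is false in general. For directed networks, Theorem~\ref{thm:local} gives obstructions but not a full classification. The answer there must include further cases, since on a directed cycle the protocol is linear. That classification and the case of non-normalized weights remain open.

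\end{document}
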